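# A SHORT CONVERGENCE PROOF FOR THE GHOSH–HAGER BRACKETING SCHEME

Claude

*Autonomous unpublished manuscript*

**Abstract**—The convergence theorems for the derivative-free minimization scheme of Ghosh and Hager are given a short proof. Quadratic convergence, in the root sense, is obtained when the second derivative is positive at the limit and the third derivative is Lipschitz continuous nearby.

## 1. INTRODUCTION

This paper simplifies the analysis of Algorithm 1 of Ghosh and Hager [1], which minimizes a function $f$ of one variable by taking Newton steps on interpolating cubics, with golden section steps as a safeguard. We prove that the iterates $x_k$ have a limit $\alpha$, and that $f'(\alpha)=0$ and $f''(\alpha)\geqslant 0$ if $f$ is $C^2$ near $\alpha$. If in addition $f''(\alpha)>0$, the safeguard is used only finitely often. If, furthermore, $f'''$ is Lipschitz continuous near $\alpha$, then $|x_k-\alpha|\leqslant q/r^{2^k}$ for all $k$, with constants $q$ and $r>1$. These statements contain Theorems 1 and 2 of Ref. [1], where $f''$ is assumed Lipschitz continuous for the necessary conditions and $f$ is assumed $C^4$ for the last two conclusions.

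The only earlier proof known to us is the original one. It derives separate remainder formulas for the first two derivatives of the cubic and converts them into a bound on the Newton point. A case analysis then places both trial points inside the bracket, using the position of the second best point and a rule for choosing a sign. Finally, the quadratic rate is used to show that the algorithm's speed tests are passed.

Three observations shorten this route. First, an identity obtained from Rolle's theorem replaces the remainder formulas. Second, the auxiliary trial point need not lie in the bracket: its location is tested only when it is better than the Newton point, and then it is automatically close enough to $\alpha$. This removes both the case analysis and the use of the sign rule. Third, both speed tests follow from one inequality, which holds at each sufficiently late restart and passes from one iteration to the next.

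Several ideas are retained from Ref. [1]: the distinction between finitely and infinitely many golden section steps, the contraction argument for those steps, and the device of adding one error to the square of another to get a quadratic recurrence. The comparison (5) below is Lemma 4 of Hager [2] with a different constant. All of these are proved here. Among related schemes, Brent [3] combines quadratic interpolation with golden section search, and Mifflin and Strodiot [4] prove a form of better than linear convergence for a safeguarded quadratic fit applied to a strongly convex $C^2$ function. Cassel [5] computes leading error terms for unsafeguarded Newton steps on interpolants. None of these three works is used below.

## 2. THE BRACKET AND THE NEWTON POINT

Divided differences may have repeated arguments. We use Newton's form of the interpolating polynomial, and the fact that a divided difference of order $j$ of a $C^j$ function equals $f^{(j)}(\xi)/j!$ for some $\xi$ in the convex hull of its arguments (see Ref. [6, Chap. 6]).

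A *bracketing triple* consists of points $a\leqslant b\leqslant c$ with $a<c$ and

$$f[a,b]\leqslant 0\leqslant f[b,c]. \tag{1}$$

In particular, $f(b)\leqslant\min\{f(a),f(c)\}$ and $f[a,b,c]\geqslant0$. (Ref. [1] also allows $c<a$, which is the mirror image, and $a=b=c$, where the necessary conditions hold by definition.)

To *insert* a point $\beta\in(a,c)$, write $b$ and $\beta$ in increasing order as $\beta_1\leqslant\beta_2$. The new triple is $(a,\beta_1,\beta_2)$ if $f[\beta_1,\beta_2]>0$, it is $(\beta_1,\beta_2,c)$ if $f[\beta_1,\beta_2]<0$, and it may be either if $f[\beta_1,\beta_2]=0$. This includes the update rules of Ref. [1]. Thus the better of $b$ and $\beta$, as measured by $f$, becomes the middle point and the other becomes an endpoint. Since the middle value does not increase, condition (1) is preserved. The brackets $[a,c]$ are nested.

Given nodes $x,y,z,w$, let $C$ be the polynomial of degree at most three that interpolates $f$ at them, in the Hermite sense if nodes are repeated. When all four coincide, let $C$ be the quadratic Taylor polynomial. Put

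$$N=C'(x),\qquad D=C''(x),$$

and, if $D\neq0$, define the *Newton point* $v=x-N/D$. We begin with a bound of a standard kind, which does not depend on the spacing of the nodes.

**Lemma 1**

*Let $f$ be $C^2$ on the convex hull $H$ of the nodes. If $\lambda$ is an affine function and $|f''-\lambda|\leqslant\varepsilon$ on $H$, then $|C''-\lambda|\leqslant7\varepsilon$ on $H$.*

*Proof.* Order the nodes as $t_0\leqslant t_1\leqslant t_2\leqslant t_3$. The case $t_0=t_3$ is trivial. Otherwise, by subtracting from $f$ and $C$ a cubic with second derivative $\lambda$, we may assume that $\lambda=0$. Newton's form gives

$$C''(t)=2f[t_0,t_1,t_2]+2\bigl(f[t_1,t_2,t_3]-f[t_0,t_1,t_2]\bigr)\frac{(t-t_0)+(t-t_1)+(t-t_2)}{t_3-t_0}.$$

In absolute value, each divided difference is at most $\varepsilon/2$ and the fraction is at most 3 on $H$. □

Distances from a point $\alpha$ will be measured on two scales:

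$$s=\max\{|x-\alpha|,|w-\alpha|\},\qquad u=\max\{s,|y-\alpha|,|z-\alpha|\}.$$

**Lemma 2**

*If $f$ is $C^2$ near $\alpha$, then for small $u$,*

$$|D-f''(\alpha)|\leqslant\omega,\qquad |N-f'(\alpha)-f''(\alpha)(x-\alpha)|\leqslant3\omega s, \tag{2}$$

*where $\omega\to0$ as $u\to0$. If $f'''$ is Lipschitz continuous near $\alpha$, then $\omega=O(s+u^2)$.*

*Proof.* Let $\omega$ be the least number that bounds both $|f''-f''(\alpha)|$ on $[\alpha-s,\alpha+s]$ and $|C''-f''(\alpha)|$ on the closed segment joining $x$ to $w$. The bound for $D$ is immediate. By Rolle's theorem, $C'(\tau)=f'(\tau)$ at some point $\tau$ of that segment (if $w=x$, take $\tau=x$). Hence

$$N=f'(\alpha)+\int_\alpha^\tau f''(t)\,\mathrm dt+\int_\tau^x C''(t)\,\mathrm dt. \tag{3}$$

Both integrands are within $\omega$ of $f''(\alpha)$, and the two intervals have total length at most $3s$. This proves (2).

Lemma 1 with $\lambda=f''(\alpha)$ shows that $\omega\to0$. If $f'''$ is Lipschitz continuous, take $\lambda(t)=f''(\alpha)+f'''(\alpha)(t-\alpha)$ instead. Then $f''-\lambda=O(u^2)$ on $[\alpha-u,\alpha+u]$, so $C''-\lambda=O(u^2)$ on $H$. Since $\lambda-f''(\alpha)=O(s)$ on $[\alpha-s,\alpha+s]$, we obtain $\omega=O(s+u^2)$. □

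## 3. IMPLEMENTATION

Starting from a bracketing triple, the scheme of Ref. [1] performs the following steps in order, except where a branch is indicated.

**Algorithm 1**

*1. Initialization.* Put $x=b$ and $l=2(c-a)$. Let $y,z$ be the points $a,c$, ordered so that $f(y)\leqslant f(z)$.

*2. Newton step.* Put $w=x\pm(x-y)(x-z)$. Go to step 5 if $D=0$, or if the Newton point $v$ meets any of these conditions:

- (i) $|v-x|>l$;
- (ii) $v\notin(a,c)$;
- (iii) $f(w)<f(v)$ and $w\notin(a,c)$.

Otherwise insert the better of $v$ and $w$, taking $v$ if $w\notin(a,c)$. Then insert the other one if it lies in the new open bracket. The new $b$ now has the least value of $f$ in the list $x,y,z,v,w$. Sort this list by increasing value, keeping repetitions and placing $b$ first. Its first three entries are the new $x,y,z$.

*3. Speed test.* Go to step 5 if $|x-y|+|x-z|>l$. Otherwise halve $l$.

*4. Convexity test.* Go to step 5 if $f[x,y,z]<0$. Otherwise go to step 2.

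*5. Golden section step.* Stop if $x=y$, $f'(x)=0$ and $f''(x)\geqslant0$. Otherwise insert $\beta=b+\frac{3-\sqrt5}{2}(e-b)$, where $e$ is an endpoint farthest from $b$, and go to step 1.

Ghosh and Hager prescribe the sign in step 2 and the resolution of ties. Here any choices are allowed. Their stopping test is written with $N$, which equals $f'(x)$ when $x=y$. Derivatives are needed only when points coincide, and as in Ref. [1] we assume that the operations called for are defined.

An *iteration* begins at each entry to step 2, and it is *accepted* if it does not reach step 5. A subscript $k=0,1,\ldots$ marks the variables at the beginning of iteration $k$ and the quantities, such as $w_k$ and $v_k$, computed from them. If the algorithm stops, all later $x_k$ are taken to be the final $x$.

**Lemma 3**

*At the beginning of every iteration, $x=b$ and*

$$|x-y|+|x-z|\leqslant2l,\qquad f[x,y,z]\geqslant0,\qquad f(x)\leqslant f(y)\leqslant\min\{f(a),f(c)\}. \tag{4}$$

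*Proof.* By construction $x=b$. After step 1, the relations (4) follow from (1) and the definition of $l$. After an accepted iteration, the first two are supplied by steps 3 and 4. For the third, the new $f(x)$ and $f(y)$ are the two smallest values in the list of step 2. So $f(y)$ has not increased, which takes care of an endpoint that has not moved. An endpoint that has moved is an entry of the list that lost a comparison with another entry, so its value is at least the second smallest. □

## 4. CONVERGENCE

Both theorems below are immediate if the algorithm stops, so we assume that it does not.

Suppose first that there are infinitely many golden section steps. The point $\beta$ of such a step is at distance at least $\frac{3-\sqrt5}{4}(c-a)>\frac16(c-a)$ from both endpoints. Any later bracket with endpoint $\beta$ therefore has length at most $\frac56(c-a)$. Now $\beta$ remains the middle point until it becomes an endpoint. If it is still the middle point at the next golden section step, then either it or the new golden section point becomes an endpoint. Thus two successive golden section steps, together with the steps between them, multiply the length by at most $\frac56$. It follows that $a_k$, $x_k$ and $c_k$ have a common limit $\alpha$. Also $l_k\to0$, since $l$ is reset to $2(c-a)$ after each golden section step and otherwise does not increase.

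Suppose instead that there are finitely many golden section steps. For large $k$ we then have $l_{k+1}=l_k/2$ and $|v_k-x_k|\leqslant l_k$, while (4) gives $|w_k-x_k|\leqslant l_k^2$. As $x_{k+1}$ is one of $x_k,v_k,w_k$, the increments of $x_k$ are summable, and again $x_k$ has a limit $\alpha$.

In either case $\alpha$ lies in every bracket and $l_k\to0$. By (4), the points $y_k,z_k,w_k$ also tend to $\alpha$, so $u_k\to0$. Now let $f$ be $C^2$ near $\alpha$. Passing to the limit in $f[x_k,y_k,z_k]\geqslant0$ gives $f''(\alpha)\geqslant0$. In the first case, passing to the limit in (1) gives $f'(\alpha)=0$. In the second, the same conclusion follows from $|N_k|\leqslant l_k|D_k|$, because $N_k\to f'(\alpha)$ and $D_k\to f''(\alpha)$ by Lemma 2. We have proved the global result.

**Theorem 1**

*The iterates $x_k$ of Algorithm 1 converge to a point $\alpha\in[a_0,c_0]$. If $f$ is $C^2$ near $\alpha$, then $f'(\alpha)=0$ and $f''(\alpha)\geqslant0$.*

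We turn to the rate of convergence.

**Theorem 2**

*Suppose that $f$ is $C^2$ near the limit $\alpha$ and that $f''(\alpha)>0$. Then Algorithm 1 takes only finitely many golden section steps, and $|x_k-\alpha|^{1/k}\to0$. If also $f'''$ is Lipschitz continuous near $\alpha$, in particular if $f$ is $C^4$ there, then there are constants $q$ and $r>1$ such that*

$$|x_k-\alpha|\leqslant q/r^{2^k}\quad\text{for all }k.$$

*Proof.* Take $\alpha=0$, and let $k$ be large throughout. Since $f(t)-f(0)=\bigl(\frac12f''(0)+o(1)\bigr)t^2$, all $t,t'$ near 0 satisfy

$$f(t)\leqslant f(t')\quad\Longrightarrow\quad|t|\leqslant\tfrac54|t'|. \tag{5}$$

By Lemma 2, $D_k\to f''(0)>0$ and

$$v_k=\frac{D_kx_k-N_k}{D_k}=O(\omega_ks_k)=o(s_k). \tag{6}$$

The definition of $w_k$ gives

$$s_k\leqslant|x_k|+|x_k-y_k|\,|x_k-z_k|. \tag{7}$$

If step 2 of iteration $k$ is completed, denote the new points by $x^+,y^+,z^+$. Then $f(x^+)\leqslant f(v_k)$, and neither $f(y^+)$ nor $f(z^+)$ exceeds $\max\{f(x_k),f(v_k),f(w_k)\}$. By (5) and (6),

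$$|x^+|\leqslant\tfrac54|v_k|,\qquad |y^+|,\,|z^+|\leqslant\tfrac54s_k. \tag{8}$$

Substituting (8) into (7) at index $k+1$, we find that accepted iterations satisfy

$$s_{k+1}=O(\omega_ks_k+s_k^2)=o(s_k),\qquad u_{k+1}=O(s_k). \tag{9}$$

Assume, for a contradiction, that there are infinitely many golden section steps. Then $a_k\leqslant0\leqslant c_k$ and both endpoints tend to 0. Put $d_k=\min\{|a_k|,|c_k|\}$. By (4) and (5), $|x_k|$ and $|y_k|$ are at most $\frac54d_k$. Since $|x_k-z_k|\to0$, inequality (7) gives $s_k\leqslant(\frac54+o(1))d_k$, and hence

$$3s_k\leqslant4d_k. \tag{10}$$

Here $d_k>0$, for otherwise $x_k=y_k=v_k=0$ would be an endpoint, and the algorithm would go to step 5 and stop. By (6) and (10), $\frac54|v_k|<d_k$, so $v_k\in(a_k,c_k)$. If $f(w_k)<f(v_k)$, then (5) gives $|w_k|<d_k$, so $w_k\in(a_k,c_k)$ as well. Thus neither (ii) nor (iii) occurs. Moreover $D_k\ne0$, and the convexity test is passed because $f''>0$ near 0.

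Only (i) and step 3 can still cause a branch to step 5. By (6) and (8), the quantities they compare with $l_k$ are at most $(1+o(1))s_k$ and $(\frac52+o(1))s_k$, respectively. Iteration $k$ is therefore accepted whenever

$$3s_k\leqslant l_k. \tag{11}$$

Immediately after a golden section step, $l_k=2(c_k-a_k)\geqslant4d_k$, so (11) holds by (10). Once (11) holds it continues to hold, since an accepted iteration has $l_{k+1}=l_k/2$ and, by (9), $s_{k+1}\leqslant s_k/2$. A sufficiently late golden section step is thus the last one, a contradiction.

Consequently (9) holds for all large $k$, and $|x_k|^{1/k}\leqslant s_k^{1/k}\to0$. Finally, let $f'''$ be Lipschitz continuous near 0, and put $\sigma_k=s_k+u_k^2$. Lemma 2 gives $\omega_k=O(\sigma_k)$, so by (9) there are $K>0$ and $m$ with

$$\sigma_{k+1}\leqslant K\sigma_k^2\quad\text{for }k\geqslant m.$$

Since $\sigma_k\to0$, we may increase $m$ until $K\sigma_m\leqslant\frac12$. Then $K|x_k|\leqslant K\sigma_k\leqslant2^{-2^{k-m}}$ for $k\geqslant m$. Take $r=2^{2^{-m}}$, and choose $q\geqslant1/K$ large enough to cover the indices below $m$. □

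## 5. CONCLUDING REMARKS

The sign in the definition of $w$ was never used. This justifies the remark, made without proof in Section 3 of Ref. [1] in connection with parallel computation, that a fixed sign also gives the quadratic rate.

Ref. [1] also describes a variant, Algorithm 2. There $w=x-Q'(x)/f[x,y,z]$, where $Q$ is the quadratic interpolating $f$ at $x,y,z$, and step 5 is also entered if $f[x,y,z]=0$ or $|w-x|>l$. Both theorems hold for the variant in this form. (The test printed in Ref. [1] is equivalent to $f[x,y,z]=0$ for distinct nodes, but it also rejects every triple with a repeated node. We make no claim about the rate in runs where that extra rejection occurs infinitely often.)

For Theorem 1, the point $w$ matters only when there are finitely many golden section steps, and then the bound $|w_k-x_k|\leqslant l_k$ replaces $|w_k-x_k|\leqslant l_k^2$. For Theorem 2, take $\alpha=0$ and note that

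$$Q'(x)=f'(x)+(x-y)\delta,\qquad\text{where }\ \delta=f[x,y,z]-f[x,x,y].$$

It follows that $w_k=-(1+o(1))x_k+O(|x_k-y_k|\,|\delta_k|)$. Here $\delta_k\to0$, and $\delta_k=O(|x_k-z_k|)$ if $f$ is $C^3$ near 0. Used in place of (7), this estimate gives $u_k\to0$, inequality (10), and $s_{k+1}=o(s_k)$ for accepted iterations. When $f$ is $C^3$ it gives all of (9). The two additional tests are passed whenever (11) holds for large $k$, since $f[x_k,y_k,z_k]>0$ and $|w_k-x_k|\leqslant2s_k$. The rest of the proof is unchanged.
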